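# The minimal size of self-triggered symbolic models for regular control-affine systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many states a symbolic model needs in order to solve every reachability and safety problem that is solvable with margin $\varepsilon$ and inter-communication times at least $h$. The plant is a smooth continuous-time control-affine system with $n$ states and $m\le n-2$ inputs. Its drift and input fields are independent, and their Lie brackets have constant ranks and span the state space. The horizon and a margin on the inputs are fixed. The models may be nondeterministic, with arbitrary cells of diameter at most $2\varepsilon$. For $h=\varepsilon^\mu$, $0\le\mu\le1$, the least number of states is $\varepsilon^{-D(\mu)+o(1)}$, where

$$D(\mu)=n+\mu+\sum_{i=m+3}^{n}\min\Big\{\frac{\mu}{2},\ \frac1{2w_i-1}\Big\}$$

and $w_1\le\dots\le w_n$ are the bracket lengths needed to generate the $n$ directions. The usual lattice construction needs the exponent $n(1+\mu)$. At $\mu=1$ this is $2n$, whereas $D(1)\le 4n/3$.

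## I. Introduction

A self-triggered controller chooses, at each transmission, an input and the time for which it will be held [1]. Symbolic models turn this choice into a finite game [2], [3]. Hashimoto, Saoud, Kishida, Ushio and Dimarogonas [4] combined the two ideas. Using strong approximate alternating simulation [5], they synthesized self-triggered controllers for non-convex reachability and safety specifications without a stability assumption. They left open how to select the quantization and how to make the construction scale.

In this paper, we ask how small such a model can be, whatever method is used to build it. Fine enough grids are known to be complete for robustly solvable problems [6]. In continuous time, however, a rounding error is made at every transition. Accuracy $\varepsilon$ with time steps of order $\varepsilon$ therefore leads to spacing $\varepsilon^2$ and to $\varepsilon^{-2n}$ grid points [7]. Aspect ratios and step sizes can be optimized [8], [9], but this does not tell us what other cell shapes, overlaps or nondeterministic transitions can achieve.

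The main contribution is a pair of matching bounds (Theorems 1 and 2) with the exponent $D(\mu)$ above. They hold for plants that satisfy the regularity condition in Assumption 1, on a bounded horizon and with a fixed input margin. The lower bound covers every model of precision $\varepsilon$, with any hold times. The upper bound is attained by a model that, for $h\ge\varepsilon$, needs no more transmissions than the best solution with the prescribed margins and inter-communication times. For a fixed number of inputs, $D(1)=n+O(n/\log n)$, so the exponent $2n$ is asymptotically halved. The bounds concern the number of states, not the number of transitions or the running time.

Both bounds come from one geometric fact. A cell near the boundary of a safe tube must be located very accurately in the normal direction, while tangential errors matter only to second order. The construction exploits this with a union of convex cells that slide along the boundary. The lower bound follows the extreme point of the winning cells in a random direction and measures the information that it carries at each time scale.

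Our results are related to several earlier bounds. Delimpaltadakis and Gleizer [10] bound the size of abstractions of autonomous systems by rate-distortion theory. Wang [11] proves tight width bounds for deterministic approximate counting by following the growth of the rectangles attached to automaton states. Our growing convex sets play a similar role, but here the transitions may be nondeterministic, and the controller may alter the inputs and knows the task in advance. In motion planning, lattices [12] and sampled roadmaps [13] give upper bounds, the latter governed by $\sum_iw_i$. In $D$, by contrast, longer brackets are cheaper. We borrow privileged coordinates from sub-Riemannian geometry [14], [15], the representation of a function as a minimum of simple ones from max-plus methods [16], and sparse grids from [17].

*Notation.* We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $\mathcal B_\varepsilon(x)$ for a closed ball, $\mathbf e_i$ for the unit vectors and $H$ for Shannon entropy. Positive constants $c,C$ may change between occurrences. They depend on the plant data, but not on $\varepsilon$ or $h$. We write $A\asymp B$ if $cB\le A\le CB$. A number is *dyadic* if it is an integer power of two. Throughout, $\varepsilon$ is sufficiently small.

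## II. Problem formulation

### A. System description

Consider the plant

$$\dot x=f(x)+\sum_{j=1}^m u_jg_j(x),\qquad x\in\mathbb R^n,\quad u\in U, \tag{1}$$

where $m\ge1$, the fields are $C^\infty$ and globally Lipschitz, and $U$ is compact. Let $\phi(x,u,t)$ be the state reached from $x$ by holding $u$ for time $t$. Unlike [4], we work in continuous time, so that the inter-communication time can vary with the accuracy.

Fix a horizon $T>0$, a compact workspace $\Omega$ with nonempty interior, and a compact convex set $U_0\subset\operatorname{int}U$ with nonempty interior. After shifting the input, we may suppose that $0\in\operatorname{int}U_0$. Let $\Delta^k(x)$ be the span at $x$ of all Lie brackets of $f,g_1,\dots,g_m$ of length at most $k$.

**Assumption 1.** On a neighborhood of $\Omega$, each $\dim\Delta^k$ is constant, $\dim\Delta^1=m+1<n$, and $\dim\Delta^k=n$ for some $k$.

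The *weight* $w_i$ is the least $k$ with $\dim\Delta^k\ge i$. Thus $w_1=\dots=w_{m+1}=1$ and $w_{m+2}=2$. Put $d=n-m-1$ and $\bar w=\sum_iw_i$. Time-dependent specifications are handled by including a clock among the states.

### B. Self-triggered strategy

**Definition 1.** A *symbolic model of precision $\varepsilon$* consists of:

- a finite set $Q$ of states;
- a nonempty compact *cell* $\mathcal C_q\subset\mathbb R^n$ of diameter at most $2\varepsilon$ for each $q\in Q$;
- a finite set of *transitions* $(q,u,t,Q')$, with $u\in U$, $t>0$ and $Q'\subseteq Q$, each satisfying

$$\phi(\mathcal C_q,u,t)\subseteq\bigcup_{q'\in Q'}\mathcal C_{q'}. \tag{2}$$

The diameter bound and (2) express the precision and same-input conditions of the strong simulation relation in [4], applied to the relation $x\in\mathcal C_q$. Cells may overlap or coincide, so states can carry memory. Several transitions may share $(q,u,t)$.

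For a safety set $X_S$ and a target set $X_F\subseteq X_S$, the reachability game starts from $P^{(0)}=\{q:\mathcal C_q\subseteq X_F\}$. The set $P^{(k+1)}$ is obtained by adding to $P^{(k)}$ every state that has a transition with

$$\phi(\mathcal C_q,u,[0,t])\subseteq X_S,\qquad Q'\subseteq P^{(k)}.$$

A state is *winning* if it belongs to some $P^{(k)}$. The controller applies the corresponding pair $(u,t)$, receives the new plant state, and selects a successor whose cell contains it. From a cell in $P^{(k)}$, it reaches $X_F$ safely with at most $k$ transmissions.

### C. Problem statement

**Definition 2.** Let $0\le h\le1$. An *$(\varepsilon,h)$-witness* for $(x_0,X_S,X_F)$ is a trajectory $\xi:[0,T']\to\Omega$ with $0\le T'\le T$ and $\xi(0)=x_0$ such that:

1. its input takes values in $U_0$ and is piecewise constant, with pieces of duration at least $h$ (any measurable input is allowed if $h=0$);
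2. $\mathcal B_\varepsilon(\xi(t))\subseteq X_S$ for all $t$, and $\mathcal B_\varepsilon(\xi(T'))\subseteq X_F$.

A model of precision $\varepsilon$ is *$(\varepsilon,h)$-complete* if, whenever a specification has such a witness, $x_0$ lies in the cell of a winning state.

**Problem 1.** Find the least number of states of an $(\varepsilon,h)$-complete model.

With $\bar h=\max\{h,\varepsilon\}$, we will show that the answer is, up to a factor $\varepsilon^{o(1)}$,

$$S(\varepsilon,h)=\frac{1}{\varepsilon^{n}\,\bar h}\prod_{i=m+3}^n\max\big\{\bar h,\ \varepsilon^{2/(2w_i-1)}\big\}^{-1/2}. \tag{3}$$

Note that $S(\varepsilon,\varepsilon^\mu)=\varepsilon^{-D(\mu)}$.

## III. Constructing symbolic models

### A. Local coordinates

Around any point of $\Omega$, choose affine coordinates $x=(v,z)\in\mathbb R^{m+1}\times\mathbb R^d$ centered there, with $f(0)=\mathbf e_1$ and $g_j(0)=\mathbf e_{j+1}$. Near $0$, the space $\Delta^1(x)$ is the kernel of a map

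$$\omega_x(\dot v,\dot z)=\dot z-A(x)\dot v .$$

Put $Y_i=(\mathbf e_i,A\mathbf e_i)$ for $i\le m+1$. Complete these fields to a frame $Y_1,\dots,Y_n$, in which $Y_i$ is a bracket of them of length $w_i$. The added fields have zero $v$-component, so a linear change of $z$ gives $Y_i(0)=\mathbf e_i$ for all $i$. Define

$$\Phi_x(y)=\exp(y_nY_n)\circ\dots\circ\exp(y_1Y_1)(x),\qquad F(x,\cdot)=\Phi_x^{-1}.$$

Then $F$ is smooth, $F(x,x)=0$, and $F_i(x,x')=v_i(x')-v_i(x)$ for $i\le m+1$.

A *chart* is a small closed ball $\mathcal O$ about $0$. We take it so small that, on $2\mathcal O$, the derivative of $F$ in its second argument is within $1/(2n)$ of the identity. We also require that $s:=v_1$ satisfies $1/2\le\dot s\le2$ there for every input. Define the boxes

$$\mathcal N(x;\ell,\sigma)=\{x':|F_i(x,x')|\le\ell^{w_i}+\sigma\text{ for all }i\}.$$

The next lemma adapts standard estimates [14], [15].

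**Lemma 1.** For $x$ in a chart and small $\ell,\sigma\ge0$:

(a) if $x'\in\mathcal N(x;\ell,\sigma)$, then $x\in\mathcal N(x';C\ell,C\sigma)$ and $\mathcal N(x';\ell,\sigma)\subseteq\mathcal N(x;C\ell,C\sigma)$;

(b) a trajectory from $x$ stays in $\mathcal N(x;C\ell,0)$ for time $\ell$;

(c) on $\mathcal N(x;\ell,\sigma)$ we have $|Y_jF_i(x,\cdot)|\le C(\ell^{w_i-1}+\sigma)$ for $j\le m+1$.

*Proof.* Give the derivative $Y_{i_1}\cdots Y_{i_k}$ the weight $w_{i_1}+\dots+w_{i_k}$. By the definition of $\Phi_x$,

$$\big(Y_1^{\alpha_1}\cdots Y_n^{\alpha_n}F_i(x,\cdot)\big)(x)=\partial^\alpha y_i|_{y=0},$$

which vanishes if the weight is below $w_i$. By Assumption 1, $[Y_i,Y_j]$ is a smooth combination of fields of weight at most $w_i+w_j$. Any product can therefore be rewritten as a combination of ordered products of no greater weight. Hence all derivatives of $F_i(x,\cdot)$ of weight below $w_i$ vanish at $x$.

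Call a solution of $\dot\gamma=\sum c_i(t)Y_i$ an *$\ell$-path* if $\int|c_i|\le\ell^{w_i}$ for all $i$. If all derivatives of weight below $k$ of a function $G$ vanish at $x$, then $|G|\le C\ell^k$ along $\ell$-paths from $x$. This follows by induction on $k$ from $G(\gamma(t))=\int_0^t\sum c_iY_iG$.

Taking $G=F_i(x,\cdot)$ proves (b). It also shows that points within $\sigma$ of the end of an $\ell$-path lie in $\mathcal N(x;C\ell,C\sigma)$. Conversely, by the definition of $\Phi_x$, each point of $\mathcal N(x;\ell,\sigma)$ is within $C\sigma$ of the end of an $\ell$-path. Taking $G=Y_jF_i(x,\cdot)$ then proves (c).

Finally, paths can be reversed and concatenated, and moving the initial point by $\sigma$ moves the endpoint by at most $C\sigma$. This proves (a). ∎

A *net at scale $(\ell,\sigma)$* is a maximal set of points of $\mathcal O$ with pairwise disjoint boxes. By (a), each $x\in\mathcal O$ has a net point $\pi(x)$ with $x\in\mathcal N(\pi(x);C\ell,C\sigma)$. The number of net points in a larger box is at most $C$ times the ratio of the box volumes.

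We also record how the offset between two Lipschitz curves evolves. If $\xi$ is tangent to $\Delta^1$, then $\omega_\xi(\dot\xi)=0$, and differentiation gives

$$\frac{d}{dt}\,\omega_\xi(x-\xi)=\omega_x(\dot x)+O\big(|x-\xi|\,(|\dot x|+|\dot\xi|)\big). \tag{4}$$

### B. Convex cells on a sparse grid

For $a=(a_1^+,a_1^-,\dots,a_d^+,a_d^-)\in\mathbb R^{2d}$, consider the rounded box

$$\mathcal K(a)=\Big\{\zeta\in\mathbb R^d:\sum_{k=1}^d\big(e^{a_k^++\zeta_k}+e^{a_k^--\zeta_k}\big)\le1\Big\}.$$

Given dyadic numbers $\eta$ and $\theta_2\le\dots\le\theta_d$, let $\mathcal G$ be the union of all lattices $\prod_{i=1}^{2d}\sigma_i\mathbb Z$ with dyadic spacings $\sigma_i\le1$ such that

$$\prod_{i=1}^{2d}\sigma_i\ge\eta\,\theta_2\cdots\theta_d. \tag{5}$$

The following lemma is the core of the construction. It provides a tube around a moving center $\bar\zeta$. Moving the center by one grid spacing $\theta_k$ enlarges the tube by only $O(\theta_k^2)$, and moving it in the first coordinate costs nothing beyond the rounding term $\eta$.

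**Lemma 2.** There are constants $\theta_*,C_0$, depending only on $d$, for which the following holds. Let $\eta,\theta_2,\dots,\theta_d\le\theta_*$. There are sets $\mathcal T(\bar\zeta,r)\subset\mathbb R^d$, for $\bar\zeta\in\mathbb R^d$ and $r\ge2\log(1/\eta)$, with

$$\{|y|_\infty\le r-C_0\}\subseteq\mathcal T(\bar\zeta,r)\subseteq\{|y|_\infty\le r\}. \tag{6}$$

Call $a\in\mathcal G$ *adapted* to $(\bar\zeta,r)$ if $\mathcal K(a)\subseteq\bar\zeta+\mathcal T(\bar\zeta,r)$ and $|a_k^\pm\pm\bar\zeta_k|\le r$ for all $k$. If $y\in\mathcal T(\bar\zeta,r)$ and

$$r'-r\ge C_0\Big(\eta+|y'-y|+\sum_{k=2}^d\theta_k\min\{|\bar\zeta_k'-\bar\zeta_k|,\theta_k\}\Big), \tag{7}$$

then $\bar\zeta'+y'\in\mathcal K(a)$ for some $a$ adapted to $(\bar\zeta',r')$.

*Proof.* **Step 1: a minimum of linear forms.** Fix $X_1,\dots,X_{2d}>0$. Put $\Sigma_i=X_1+\dots+X_i$, and put $\vartheta_i=\theta_{\lceil i/2\rceil}$ for $i\ge3$. For $\psi\in\mathbb R^{2d}$, define $W_2(\psi)=X_1+X_2$ and

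$$W_i(\psi)=\min\big\{\alpha X_i+\gamma\,W_{i-1}(\psi+(\log\gamma)\mathbf 1)\big\},\qquad i\ge3, \tag{8}$$

where $\mathbf 1=(1,\dots,1)$. The minimum is over dyadic $\beta\le1$ and real $\rho>0$, with

$$\alpha=1+\beta+\rho,\qquad \gamma=\frac1\beta+\frac1\rho,\qquad \log\alpha+\psi_i\in\beta\vartheta_i\mathbb Z .$$

The function $W_i$ depends only on the phases $\psi_3,\dots,\psi_i$. With $\kappa=(\Sigma_{i-1}/X_i)^{1/2}$, we prove by induction that:

- (A) $\Sigma_i\le W_i\le C\Sigma_i$;
- (B) every minimizer has $\rho\asymp\kappa$ and $\beta\asymp\min\{1,\kappa\}$;
- (C) $\log W_i$ is $C\vartheta_l$-Lipschitz in $\psi_l$ for $3\le l\le i$.

The constants do not depend on $\theta_*$ once it is small.

By (A) for $i-1$, the objective in (8), minus $X_i$, is comparable to

$$X_i\big(\beta+\rho+\kappa^2/\beta+\kappa^2/\rho\big).$$

In particular, the minimum is attained. As $\rho$ runs through $[\kappa,2\kappa]$, $\log\alpha$ increases by at least $\min\{1,\kappa\}/4$. Thus every $\beta\le\min\{1,\kappa\}$ admits a value $\rho'\in[\kappa,2\kappa]$. Comparison with the largest such $\beta$ proves the upper bound in (A), and the lower bound holds because $\alpha,\gamma\ge1$. The same comparison proves (B) for $\kappa\le1$, and gives $\beta\asymp1$ for $\kappa>1$.

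For $\kappa>1$, compare a minimizer $(\beta,\rho)$ with $(\beta,\rho')$. By (C) for $i-1$, the second term of (8) increases in $\gamma$ with slope comparable to $\Sigma_{i-1}$. If $\rho>\rho'$, optimality gives $\rho-\rho'\le C\kappa^2/\rho'$. If $\rho<\rho'$, it gives $\kappa^2(1/\rho-1/\rho')\le C\rho'$. This completes (B).

For $l<i$, (C) is inherited from $W_{i-1}$. For $l=i$, fix an optimal $\beta$ and regard the objective as a function $J(t)$ of $t=\log\alpha$, with optimal value $t^*$. Since $\alpha\beta\asymp\kappa$, the estimates (B) persist on $|t-t^*|\le\beta\vartheta_i$. Write $J=J_0+J_1$, where $J_0$ is the objective with $W_{i-1}$ frozen at its value for $t^*$. We have $d\gamma/dt=-\alpha/\rho^2$, and

$$\Sigma_{i-1}\alpha/\rho^2\asymp\alpha X_i\le CW_i,\qquad \alpha/\rho\asymp1/\beta .$$

Together with (C) for $i-1$ and the ordering of the $\vartheta_l$, these give

$$|J_0''(t)|\le CW_i/\beta,\qquad |J_1(t)|\le C\vartheta_iW_i|t-t^*| .$$

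Both $t^*\pm\beta\vartheta_i$ are admissible, so optimality implies $|J_0'(t^*)|\le C\vartheta_iW_i$. Consequently

$$|J(t)-J(t^*)|\le C\vartheta_iW_i|t-t^*|\qquad\text{for }|t-t^*|\le\beta\vartheta_i .$$

A small change of $\psi_i$ is compensated in the constraint by the opposite change of $t$. By (B), the permitted size of this change is bounded below independently of $\psi$. This proves (C).

Unrolling (8) shows that $W_{2d}$ is a minimum of linear forms $\sum c_iX_i$, over a set of coefficient vectors that does not depend on $X$. Here $c_i=\alpha_i\prod_{l>i}\gamma_l$ for $i\ge3$, and $c_1=c_2=\prod_{l\ge3}\gamma_l$. All $c_i$ are at least $1$, and

$$\log c_i+\psi_i\in\beta_i\vartheta_i\mathbb Z\qquad(i\ge3). \tag{9}$$

At a minimizer, (B) gives $\alpha_i\asymp(\Sigma_i/X_i)^{1/2}$ and $\gamma_i\asymp1/\beta_i\asymp(\Sigma_i/\Sigma_{i-1})^{1/2}$. Put $b_i=\prod_{l>\max\{i,2\}}\beta_l$. The products telescope, so

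$$c_iX_i\le C(X_i\Sigma_{2d})^{1/2}\le Cb_i\Sigma_{2d}. \tag{10}$$

**Step 2: the tube.** Substitute

$$X_{2k-1}=e^{y_k},\quad X_{2k}=e^{-y_k},\quad \psi_{2k-1}=-\bar\zeta_k-r,\quad \psi_{2k}=\bar\zeta_k-r,$$

and set $\mathcal T(\bar\zeta,r)=\{y:W_{2d}\le e^r\}$. Then (A) gives (6).

The function $\log W_{2d}$ is $1$-Lipschitz in $y$ and does not depend on $\bar\zeta_1$. For $k\ge2$, it is $\theta_k$-periodic and $C\theta_k$-Lipschitz in $\bar\zeta_k$. For small $\theta_*$, it is $1/2$-Lipschitz in $r$. Hence, for large $C_0$, condition (7) implies

$$W_{2d}\le e^{r'-C_0\eta/4}\qquad\text{at }(y',\bar\zeta',r'). \tag{11}$$

Take minimizing coefficients at this point and let $a_i=\log c_i+\psi_i$. The set $\mathcal K(a)-\bar\zeta'$ is given by $\sum c_iX_i\le e^{r'}$, so it lies in $\mathcal T(\bar\zeta',r')$.

**Step 3: rounding.** In each pair $\{2k-1,2k\}$, call one index with $X_i\le1$ at $y'$ *minor*, and the other *major*. Let $i_0\ge2$ be the least index with $b_{i_0}\ge\eta$. Round $a_i$ upward to $\sigma_i\mathbb Z$, where

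$$\sigma_i=\begin{cases}\beta_i\vartheta_i,& i\text{ major and }i>i_0,\\ \eta/b_{i_0},& i\text{ major and }\max\{i,2\}=i_0,\\ 1,&\text{otherwise.}\end{cases}$$

At most one index falls under the second case, and each $\theta_k$ occurs at most once. Thus (5) holds.

Rounding upward shrinks $\mathcal K(a)$, so we must check that it still contains $\bar\zeta'+y'$. In the first case, (9) shows that $a_i$ does not change. For the other major indices, (10) shows that $c_iX_i$ increases by at most $C\sigma_ib_ie^{r'}\le C\eta e^{r'}$. For minor indices, it increases by at most $Ce^{r'/2}\le C\eta e^{r'}$. The slack in (11) absorbs these increases if $C_0$ is large and $\theta_*$ is then chosen small.

Finally, $c_i\ge1$ gives $a_k^\pm\pm\bar\zeta'_k\ge-r'$. The inclusion $\bar\zeta'+y'\in\mathcal K(a)$ gives $a_k^\pm\pm\bar\zeta'_k\le|y'|_\infty\le r'$. ∎

### C. The symbolic model

Put

$$L=\log(1/\varepsilon),\qquad \tau=\varepsilon/L^2,\qquad \ell_k=\tau^{2/(2w_{m+1+k}-1)}\quad(1\le k\le d).$$

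Choose dyadic numbers $\eta\asymp\bar h$ and $\theta_k\asymp\max\{\bar h,\ell_k\}^{1/2}$ as required in Lemma 2. Cover $\Omega$ by the interiors of finitely many half-size charts $\frac12\mathcal O$. In each chart, fix a net at scale $(\ell_k,\tau L)$ for every $k$.

A *code* is a tuple $q=(\mathcal O,\mathbf b,v^0,a)$. Here $\mathbf b=(b_1,\dots,b_d)$ consists of one *base point* from each net, $v^0\in\tau\mathbb Z^{m+1}$, and $a\in\mathcal G$. Define

$$\Pi(v,z)=\big(v^0,\ z+A(v,z)(v^0-v)\big),\qquad \zeta_k(x)=\tau^{-1}F_{m+1+k}(b_k,\Pi x).$$

The cell of the code is

$$\mathcal C_q=\{x\in\mathcal O:\ |v(x)-v^0|_\infty\le\tau/2,\ \ \zeta(x)\in\mathcal K(a)\}.$$

The code is *$r$-good for a point $\xi\in\mathcal O$* if $|v^0-v(\xi)|\le\tau r$ and $a$ is adapted to $(\zeta(\xi),r)$. On the fiber $v=v^0$, the derivative of $\tau\zeta$ is within $1/2$ of the identity. By (6), a code that is $r$-good for $\xi$ therefore satisfies

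$$\mathcal C_q\subseteq\mathcal B_{C\tau r}(\xi). \tag{12}$$

**Definition 3.** Let $C_1$ be a large constant. The states of the model are the codes with nonempty cell that are $r$-good for some $\xi$, where

$$3L\le r\le C_1L,\qquad \xi\in\mathcal N(b_k;C_1\ell_k,C_1\tau L)\quad\text{for all }k.$$

The transitions are all tuples that satisfy (2) and have $(u,t)\in\tau\mathbb Z^{m+1}$, $u\in U$, $0<t\le2T$ and $t\ge h/2$.

**Lemma 3.** This model has precision $\varepsilon$ and at most $L^CS(\varepsilon,h)$ states.

*Proof.* Precision follows from (12) and $\tau L=o(\varepsilon)$.

Let $\xi$ range over one of $O(\tau^{-n})$ cubes of side $\tau$. By the volume bound for nets, there are $O(1)$ choices of $\mathbf b$. There are $O(L^{m+1})$ choices of $v^0$. Once these are fixed, $a$ lies in a cube of side $O(L)$. The grid $\mathcal G$ consists of $O(L^{2d})$ lattices, and by (5) each has $O(L^{2d}/(\eta\theta_2\cdots\theta_d))$ points in that cube. Multiplying these numbers gives the bound. ∎

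## IV. Self-triggered controller synthesis

We now show that the game on this model finds a controller whenever there is a witness. The $k$-th base point is renewed only once per period $\ell_k$. Between renewals, Lemma 1(c) makes the center of the tube move slowly in the coordinate $\zeta_k$.

**Theorem 1.** Let Assumption 1 hold. For all sufficiently small $\varepsilon$ and all $h\in[0,1]$, the model of Definition 3 is $(\varepsilon,h)$-complete and has at most $(\log(1/\varepsilon))^CS(\varepsilon,h)$ states. Its hold times are at least $h/2$. If $h\ge\varepsilon$ and a specification has a witness with $N$ pieces, the game yields a controller with at most $N$ transmissions.

*Proof.* Let $\xi$ be a witness, and fix a small constant $c_0$. If $h<c_0\varepsilon$, replace its input by its averages over intervals of length between $c_0\varepsilon$ and $2c_0\varepsilon$. If its duration is below $c_0\varepsilon$, keep only its initial point. The averages lie in $U_0$. Since (1) is affine in $u$, the error on each interval is quadratic in its length, so the trajectory moves by at most $\varepsilon/2$.

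In all cases we obtain a trajectory $\xi$ with margin $\varepsilon/2$, covered by the half-size charts, whose switching times $0=t_0<\dots<t_N$ satisfy $t_{j+1}-t_j\ge\max\{h,c_0\varepsilon\}$. Write $\xi_j=\xi(t_j)$.

Fix a small constant $t_*$. Call step $j$ a *reset* if $(t_j,t_{j+1}]$ contains a multiple of $t_*$. There are at most $T/t_*$ resets, and they divide the indices into stages. For each stage, choose a chart whose half-size ball contains its first point. For small $t_*$, the witness stays in $\frac34\mathcal O$ during the stage. Measuring time from the start of the stage, let $b_k$ at index $j$ be the net point of

$$\xi\big(\ell_k\lfloor t_j/\ell_k\rfloor\big).$$

By Lemma 1, $\xi_j\in\mathcal N(b_k;C\ell_k,C\tau L)$.

We will choose radii $3L\le r_0\le\dots\le r_N\le CL$. Let $Q_j$ be the set of codes with nonempty cell that have the chart and base points of index $j$ and are $r_j$-good for $\xi_j$. We show that each $q\in Q_j$, $j<N$, has a safe transition into $Q_{j+1}$.

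**Steps within a stage.** Write $r=r_j$ and $\Delta t=t_{j+1}-t_j$, and let $u^0$ be the input of the witness. Note that $\tau r=o(\Delta t)$. Fix $x^0\in\mathcal C_q$. For small charts and small $t_*$, the map

$$\nu\mapsto v\Big(\exp\big(\nu_1f+\textstyle\sum_l\nu_{l+1}g_l\big)(x^0)\Big)$$

has derivative within $1/2$ of the identity for $|\nu|\le Ct_*$. At $\nu^0=\Delta t\,(1,u^0)$, its value is within $C\tau r$ of $v(\xi_{j+1})$, by (12). It therefore takes the value $v(\xi_{j+1})$ at some $\nu=(t,tu)$ with $|\nu-\nu^0|\le C\tau r$. Round $(u,t)$ to $\tau\mathbb Z^{m+1}$. Then $u=u^0+o(1)\in U$ and $t=(1+o(1))\Delta t$.

Let $x\in\mathcal C_q$ and $x'=\phi(x,u,t)$. After rescaling time to $[0,1]$, the arc from $x$ to $x'$ stays within $C\tau r$ of the arc of the witness. Moreover,

$$|v(x')-v(\xi_{j+1})|\le C\tau+C\Delta t\,\tau r\le\tau r/2 .$$

Take for the new $v^0$ a lattice point nearest to $v(x')$. It is within $\tau r$ of $v(\xi_{j+1})$. Let $\zeta'$ be the coordinates defined by this point and the new base points, and set

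$$\bar\zeta=\zeta(\xi_j),\quad y=\zeta(x)-\bar\zeta,\qquad \bar\zeta'=\zeta'(\xi_{j+1}),\quad y'=\zeta'(x')-\bar\zeta'.$$

Then $y\in\mathcal T(\bar\zeta,r)$. We bound the terms of (7) using the increment $\Delta\chi$ over this step of

$$\chi(t)=t+\sum_{k=1}^d\ell_k\lfloor t/\ell_k\rfloor .$$

First, $\eta\le C\Delta t\le C\Delta\chi$.

Second, Taylor's formula gives

$$y_k=\tau^{-1}D_zF_{m+1+k}(b_k,\xi_j)\,\omega_{\xi_j}(x-\xi_j)+O(\tau r^2),$$

where $D_z$ acts on the second argument, and likewise for $y'$. By (4), the offset $\omega_\xi(x-\xi)$ changes by at most $C\tau r\Delta t$. The points $\xi_j$ and $b_k$ move by at most $C\Delta\chi$. Hence $|y'-y|\le Cr\Delta\chi$.

Third, consider the $k$-th term of the sum in (7), which is at most $\theta_k^2$. If $\ell_k\le\bar h$, or if $\lfloor t/\ell_k\rfloor$ changes during the step, then $\theta_k^2\le C\Delta\chi$. Otherwise $b_k$ is unchanged and $\theta_k\asymp\ell_k^{1/2}$. Join the projections of $\xi_j$ and $\xi_{j+1}$ by the arc of the witness and the two projection segments. These segments have length $O(\tau r)$ and are tangent to $\Delta^1$ up to an angle $O(\tau r)$. With $w=w_{m+1+k}$, Lemma 1(c) gives

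$$\theta_k|\bar\zeta_k'-\bar\zeta_k|\le C\theta_k\tau^{-1}\big(\ell_k^{w-1}+\tau r\big)\Delta t\le Cr\Delta t,$$

because $\ell_k^{w-1/2}=\tau$.

Thus (7) holds with $r_{j+1}=r_j(1+C\Delta\chi)$. By Lemma 2, $x'$ belongs to a cell of $Q_{j+1}$. Since $x\in\mathcal C_q$ was arbitrary, $(q,u,t,Q_{j+1})$ satisfies (2).

**Resets and initialization.** At a reset, apply the rounded input and duration of the witness. All arcs from $\mathcal C_q$ stay within $C\tau r_j$ of the witness. For each endpoint, choose the nearest $v^0$ in the new chart. Its offset then satisfies $|y|_\infty\le Cr_j$. By (6), and by Lemma 2 with $y'=y$ and $\bar\zeta'=\bar\zeta$, the endpoint lies in a cell of $Q_{j+1}$ if $r_{j+1}$ is a large constant multiple of $r_j$. The same argument places $x_0$ in a cell of $Q_0$, with $r_0=4L$.

**Conclusion.** The radius grows by a bounded factor in each stage and at each reset, so $r_N\le CL$. None of these constants depends on $C_1$, and we choose $C_1$ so that all codes used above are states. Every swept set is within $C\tau L<\varepsilon/2$ of $\xi$, and so lies in $X_S$. Likewise, the cells of $Q_N$ lie in $X_F$. Backward induction gives $Q_j\subseteq P^{(N-j)}$. Lemma 3 gives the number of states. ∎

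**Remark 1 (On the transitions).** Only the successor sets $Q_j$ are used. We may round $\xi_j$ to $\tau^2\mathbb Z^n$ and round $r_j$ upward to $\tau\mathbb Z$, since this adds only $O(\tau)=o(\Delta t)$ to the terms of (7). Each $Q_j$ is then specified by one of polynomially many parameter values. Hence a number of transitions polynomial in $1/\varepsilon$ suffices.

## V. A matching lower bound

Fix any $(\varepsilon,h)$-complete model, a number $\gamma>0$ and an integer $J\ge2\bar w/\gamma$. In this section, constants may also depend on $\gamma$ and $J$. Our goal is $|Q|\ge c\,\varepsilon^\gamma S(\varepsilon,h)$.

Witnesses of duration zero force the cells to cover $\Omega$, so $|Q|\ge c\varepsilon^{-n}$. This suffices if $\bar h\ge\varepsilon^{\gamma/n}$. We may therefore assume

$$\bar h<\varepsilon^{\gamma/n},\qquad |Q|\le S(\varepsilon,h). \tag{13}$$

We work in a chart inside $\Omega$ and parametrize trajectories by $s$. They satisfy $dx/ds=V_u(x)$, where $V_u$ is the right-hand side of (1) divided by its first component.

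### A. Random specifications

We use Krener's theorem [18] in the following form. If a family of smooth fields on $\mathbb R^n$ is bracket generating at a point, then some composition of $n$ of its flows from that point, at arbitrarily small positive times, has rank $n$ as a function of those times.

**Lemma 4.** There are $u^1,\dots,u^n\in U_0$ and a cube $I\subset[c,1/(4n)]^n$ with the following property, for all $x$ near $0$ and all small $\ell$. Draw $(t_1,\dots,t_n)$ uniformly from $I$. Starting at $x$, apply each $u^i$ in turn while $s$ advances by $\ell t_i$. Then apply $0$ until $s=s(x)+\ell/2$. The final state has density at most $C\ell^{1-\bar w}$ on that hyperplane.

*Proof.* Pull back the fields $\ell Y_j$, $j\le m+1$, by the map

$$y\mapsto\Phi_x(\ell^{w_1}y_1,\dots,\ell^{w_n}y_n).$$

Their $i$-th components are $\ell^{1-w_i}Y_jF_i(x,\cdot)$. By Lemma 1(c) and Taylor's formula in $\ell$, they extend smoothly in $(x,\ell,y)$ to $\ell=0$. For $\ell>0$, the bracket that defines $Y_i$, formed from the pulled-back fields, equals $\mathbf e_i$ at $y=0$. By continuity, this also holds at $\ell=0$.

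At $(x,\ell)=(0,0)$, the pull-backs of $\ell V_u$, $u\in U_0$, span these limit fields and so are bracket generating. Apply Krener's theorem to them. By the inverse function theorem with parameters, there is a cube $I$ on which the rescaled endpoint map is injective, with Jacobian determinant bounded away from zero, uniformly for $(x,\ell)$ near $(0,0)$.

After undoing the scaling, the state after the $n$ pieces has density at most $C\ell^{-\bar w}$ in a slab of $s$-thickness $\ell/4$. Flows between hyperplanes $s=\text{const}$ distort volume by a bounded factor. Integration over $s$ gives the claim. ∎

Fix a small constant $\ell_0$ and a large constant $C_2$. Let $B$ be the largest integer with $\ell_0(2B)^{-J}\ge C_2\bar h$. For this section, put

$$\delta=\frac1{2B},\qquad \ell_j=\ell_0\delta^j\quad(0\le j\le J).$$

Then $\ell_J\asymp\bar h$, and (13) gives $\log(1/\varepsilon)/B\to0$.

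Fix a shift $s_0\in[0,\ell_J/2]$. We build a random trajectory $\xi$ from $(s_0,0,\dots,0)$, starting with the level-$0$ block $[s_0,s_0+\ell_0]$.

- On the first half of a block of level $j<J$, use the input of Lemma 4 with $\ell=\ell_j$, drawn independently of all others.
- Divide the second half of that block into $B$ blocks of level $j+1$.
- On a block of level $J$, use the input $0$ on the first half and a fixed nonzero input from $U_0$ on the second half. Call its midpoint a *corner*.

Finish with the input $0$ over a further length $\ell_0$. There are $B^J$ corners.

Let $X_S$ be the closed $\varepsilon$-neighborhood of $\xi$, and let $X_F$ be the $\varepsilon$-ball about its endpoint. For small $\ell_0$ and large $C_2$, $\xi$ is an $(\varepsilon,h)$-witness for this specification.

Extend $\xi$ slightly at both ends. Every $x\in X_S$ satisfies $|x-\xi(s(x))|\le C\varepsilon$, and we define its offset by

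$$E(x)=\omega_{\xi(s(x))}\big(x-\xi(s(x))\big)\in\mathbb R^d .$$

We identify $E\in\mathbb R^d$ with the vector $(0,E)\in\mathbb R^n$.

The *window* of a corner $t$ is the slab $|s-t|\le C_3\varepsilon$. A safe trajectory that crosses a window must have a transmission in it. Indeed, under a constant input, its second difference at $t-C_3\varepsilon$, $t$, $t+C_3\varepsilon$ is $O(\varepsilon^2)$. That of $\xi$ is at least $cC_3\varepsilon$, and the two differ by at most $C\varepsilon$. This is impossible for large $C_3$. We choose $C_2$ much larger than $C_3$.

### B. Extreme points of winning cells

Draw $p$ uniformly from $[1,2]^d$, independently of $\xi$. For each cell in the chart, fix $x_q\in\mathcal C_q$, and let $P(q,p)$ maximize $p\cdot\omega_{x_q}(x-x_q)$ over $x\in\mathcal C_q$. This point depends only on $q$ and $p$.

For a corner $t$, consider the winning cells that meet its window. By completeness, there is at least one. Let $q_t$ be the state of such a cell on which $p\cdot E$ attains its largest value, and put

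$$P_t=P(q_t,p),\qquad E_t=E(P_t).$$

Ties are broken by fixed measurable rules. For corners $t$ and $t'=t+\ell$, let $R(t,t')$ be the least positive integer $R$ such that

$$|E_{t'}-E_t|\le\varepsilon\sqrt{R\ell},\qquad |p\cdot(E_{t'}-E_t)|\le\varepsilon R\ell . \tag{14}$$

Since offsets are $O(\varepsilon)$, we always have $R\ell\le C$.

**Lemma 5.** For any family of corner pairs $(t,t+\ell)$ with the same $\ell$ and non-overlapping intervals, $\sum\mathbb E\sqrt{R(t,t+\ell)}\le C/\ell$.

*Proof.* Fix $\xi$. Let $\mathcal E_t$ be the convex hull of the offsets of all points in the winning cells that meet the window of $t$. Let $\Lambda_t$ be its support function.

From any such point, the controller reaches the target safely. It therefore passes through the window of $t'$ and has a transmission there, at a point of a winning cell. By (4), the offset changes by at most $C\varepsilon\ell$ on the way. Hence

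$$\mathcal E_t\subseteq\mathcal E_{t'}+\mathcal B_{C\varepsilon\ell}(0). \tag{15}$$

In particular, $\Lambda_t(p)+C\varepsilon t$ is nondecreasing in $t$ and is $O(\varepsilon)$.

Applying (4) along a segment between two points of a winning cell gives

$$E(x')-E(x)=\omega_{x_q}(x'-x)+O(\varepsilon^2).$$

Thus $p\cdot E_t\ge\Lambda_t(p)-C\varepsilon^2$.

Let $\Lambda$ be the support function of the right-hand side of (15). That set contains both $E_t$ and $E_{t'}$. Since $\ell\ge\varepsilon$, both $p\cdot E_t$ and $p\cdot E_{t'}$ lie in $[\Lambda(p)-G,\Lambda(p)]$, where

$$G=\Lambda_{t'}(p)-\Lambda_t(p)+C\varepsilon\ell .$$

By the monotonicity above, the sum of $G$ over the family is at most $C\varepsilon$.

We have $|p\cdot(E_{t'}-E_t)|\le G$. Testing the two points against $p\pm\sqrt\ell\,\mathbf e_k$ also gives

$$\sqrt\ell\,|(E_{t'}-E_t)_k|\le\Lambda(p+\sqrt\ell\,\mathbf e_k)+\Lambda(p-\sqrt\ell\,\mathbf e_k)-2\Lambda(p)+2G .$$

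When the second difference is integrated over $p_k\in[1,2]$, only two boundary integrals of first differences remain, each over an interval of length $\sqrt\ell$. Since $\Lambda$ is $C\varepsilon$-Lipschitz, the result is at most $C\varepsilon\ell$. Therefore

$$\mathbb E\sqrt R\le C+C\,\mathbb EG/(\varepsilon\ell).$$

There are at most $1/\ell$ pairs, and summation proves the lemma. ∎

### C. Counting states

For fixed $p$, small $\lambda\ge\varepsilon$ and $0\le\ell\le C$, define neighborhoods that match (14):

$$\mathcal M(x;\lambda,\ell)=\big\{x'\in\mathcal N(x;\lambda,\varepsilon\sqrt\ell):\ |p\cdot\omega_x(x'-x)|\le\lambda^2+\varepsilon\ell\big\}.$$

Put $a_{m+2}(\lambda,\ell)=\lambda^2+\varepsilon\ell$, and $a_i(\lambda,\ell)=\lambda^{w_i}+\varepsilon\sqrt\ell$ for $i\ne m+2$. In a small chart, the following facts hold uniformly in $p$.

**(M1)** The analogue of Lemma 1(a) holds for $\mathcal M$. Indeed, these sets have diameter $O(\lambda)$, so changing the base point of $\omega$ causes an error $O(\lambda^2)$.

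**(M2)** If $x'\in\mathcal M(x;\lambda,\ell)$ and $|e|\,|x'-x|\le C\varepsilon\ell$, then $x'+e\in\mathcal M(x+e;C\lambda,C\ell)$. Indeed, $F(x,x')$ and $\omega_x(x'-x)$ are smooth and vanish for $x=x'$. A common translation therefore changes them by $O(|e|\,|x'-x|)$.

**(M3)** The volume of $\mathcal M$ is comparable to $\prod_ia_i$. To see this, use the coordinates $F(x,\cdot)$. Up to $O(|x'-x|^2)$, the expression $p\cdot\omega_x(x'-x)$ is a linear form in $F_{m+2},\dots,F_n$ with bounded coefficients. The coefficient of $F_{m+2}$ is at least $1/2$, and the box is longest in that direction among these $d$. Integrate in $F_{m+2}$ first. For the lower estimate, restrict the other coordinates to a small fixed fraction of their ranges.

By (M1) and (M3), we can form nets as in Section III-A. A set $\mathcal M(x;C\lambda,CR\ell)$ contains at most $CR^n$ points of a net at scale $(\lambda,\ell)$.

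Put $\lambda_j=\ell_j$ for $j<J$ and $\lambda_J=\varepsilon$. Let $\pi_j$ be the net map for $\mathcal M(\cdot\,;\lambda_j,\ell_j)$, and define

$$\varpi_j=\prod_{i=2}^n\min\big\{1,\ a_i(\lambda_{j+1},\ell_j)/\ell_j^{w_i}\big\}.$$

All entropies below are conditional on $p$.

**Lemma 6.** For $1\le j<J$, the average over all corners $t$ of $H(\pi_{j+1}P_t\mid\pi_jP_t)$ is at least $\log(1/\varpi_j)-C$.

*Proof.* Write $\ell=\ell_j$ and $\lambda=\lambda_{j+1}$. Take the $B$ blocks of level $j$ that have a common parent, and the corners $t_1<\dots<t_B$ at one fixed position within these blocks. Put $Z_k=\pi_{j+1}P_{t_k}$ and $R_k=R(t_{k-1},t_k)$. We bound from both sides the entropy of

$$\mathbf Z=(Z_1,\dots,Z_B,R_2,\dots,R_B).$$

By the definition of $E$, the vector $P_t-(\xi(t)+E_t)$ is $O(\varepsilon)$, and its image under $\omega$ is $O(\varepsilon^2)$. Hence

$$P_t\in\mathcal M(\xi(t)+E_t;\,C\varepsilon,0). \tag{16}$$

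**Upper bound.** Lemma 1(b), (14), (16), (M1) and (M2) give $P_{t_k}\in\mathcal M(P_{t_{k-1}};C\ell,CR_k\ell)$. Thus $Z_{k-1}$ and $R_k$ leave at most $CR_k^n$ possibilities for $\pi_jP_{t_k}$. Comparison with the distribution proportional to $1/R^2$ gives $H(R_k)\le C+2\,\mathbb E\log R_k$. Also, $Z_1$ is a function of $q_{t_1}$ and $p$. The chain rule yields

$$H(\mathbf Z)\le\log|Q|+\sum_{k=2}^B\big(H(Z_k\mid\pi_jP_{t_k})+C\,\mathbb E\sqrt{R_k}\big). \tag{17}$$

**Lower bound.** Fix $p$ and a value of $\mathbf Z$. For a given $k$, write $x\sim x'$ if $x'\in\mathcal M(x;C\lambda,CR_k\ell)$. By (M1), this relation is symmetric and transitive up to a change of $C$.

If this value of $\mathbf Z$ occurs, then $x=\xi(t_{k-1})$ and $x'=\xi(t_k)$ satisfy the following condition. We have $x'\in\mathcal N(x;C\ell,0)$, and there are offsets $E,E'$ of size $O(\varepsilon)$, whose difference obeys (14) with $R=R_k$, such that

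$$x+E\sim Z_{k-1},\qquad x'+E'\sim Z_k .$$

Suppose that $(\tilde x',\tilde E,\tilde E')$ also satisfies this condition, for the same $x$. Then $x+E\sim x+\tilde E$. Translating this pair by $\tilde x'-x$, as (M2) allows, gives the first link of

$$\tilde x'+E\ \sim\ \tilde x'+\tilde E\ \sim\ \tilde x'+\tilde E'\ \sim\ x'+E'\ \sim\ x'+E .$$

A second use of (M2), with translation $-E$, gives $\tilde x'\sim x'$. Also $\tilde x'\in\mathcal N(x';C\ell,0)$.

The hyperplane $s=t_k$ is $\{F_1(x',\cdot)=0\}$. Integrating as in (M3), we find that the points satisfying the condition for a given $x$ occupy volume at most $CR_k^n\ell^{\bar w-1}\varpi_j$ in it.

The first half of the $k$-th block lies between $t_{k-1}$ and $t_k$. By Lemma 4 and the bounded distortion of the subsequent flow, $\xi(t_k)$ has density at most $C\ell^{1-\bar w}$, given the trajectory up to $t_{k-1}$. Conditioning successively, the fixed value of $\mathbf Z$ has probability at most $\prod_{k=2}^BCR_k^n\varpi_j$. Hence

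$$H(\mathbf Z)\ge(B-1)\log(1/\varpi_j)-C\sum_{k=2}^B\mathbb E\sqrt{R_k}. \tag{18}$$

**Averaging.** The chains $t_1,\dots,t_B$ partition the corners. For each of the $B^{J-j}$ positions within a block, Lemma 5 bounds the total of $\mathbb E\sqrt{R_k}$ by $C/\ell_j\le CB^j$. Sum (17) and (18) over all chains and divide by $B^J$. The remaining term $(\log|Q|+\log(1/\varpi_j))/B$ is bounded, by (13). ∎

**Theorem 2.** Let Assumption 1 hold. For every $\gamma>0$ there is $c_\gamma>0$ such that, for all sufficiently small $\varepsilon$ and all $h\in[0,1]$, every $(\varepsilon,h)$-complete model of precision $\varepsilon$ has at least $c_\gamma\varepsilon^\gamma S(\varepsilon,h)$ states.

*Proof.* Assume (13). Let $n_t$ be the number of states whose cells meet the window of $t$. Then $H(\pi_JP_t)\le\log n_t$. The bound for nets gives $H(\pi_jP_t\mid\pi_{j+1}P_t)\le C$, so

$$H(\pi_{j+1}P_t)-H(\pi_jP_t)\ge H(\pi_{j+1}P_t\mid\pi_jP_t)-C .$$

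Sum over $j$, average over $t$, and use Lemma 6 and the concavity of the logarithm. This gives

$$\sum_tn_t\ge cB^J\prod_{j=1}^{J-1}\varpi_j^{-1}. \tag{19}$$

We estimate the contribution of each index $i$ to $\prod_j\varpi_j$. If $w_i=1$, the factors are at most $2\lambda_{j+1}/\ell_j$, so their product is at most $C\varepsilon/\delta$.

If $w=w_i\ge2$, write $a_i=\lambda^w+\varepsilon\ell^{\,\nu}$, where $\nu=1$ for $i=m+2$ and $\nu=1/2$ otherwise. Let $j^*$ be the first $j\ge1$ with $\lambda_{j+1}^w\le\varepsilon\ell_j^{\,\nu}$. Since $\lambda_J=\varepsilon$, we have $j^*\le J-1$. The factors up to $j^*$ telescope to at most $C\varepsilon\ell_{j^*}^{\,\nu}/\ell_1^w$, and the later factors are at most $1$.

If $j^*=J-1$, then $\ell_{j^*}\le C\bar h/\delta$. Otherwise $(\delta\ell_{j^*})^w\le\varepsilon\ell_{j^*}^{\,\nu}$, which gives $\ell_{j^*}\le\delta^{-2}\varepsilon^{1/(w-\nu)}$. The contribution of $i$ is thus at most

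$$C\delta^{-2w}\,\varepsilon\,\max\{\bar h,\ \varepsilon^{1/(w-\nu)}\}^{\nu}.$$

By (3) and (19), it follows that $\sum_tn_t\ge cB^J\delta^{2\bar w}\varepsilon S(\varepsilon,h)$.

Finally, let $s_0$ run through the multiples of $4C_3\varepsilon$ in $[0,\ell_J/2]$. There are at least $c\ell_J/\varepsilon$ such shifts. All the resulting windows are separated by at least $2C_3\varepsilon$, so no cell meets two of them. Since $B^J\ell_J=2^{-J}\ell_0$ and $\delta\ge c\varepsilon^{1/J}$, summing over the shifts gives

$$|Q|\ge c\,\delta^{2\bar w}S(\varepsilon,h)\ge c\,\varepsilon^{2\bar w/J}S(\varepsilon,h)\ge c\,\varepsilon^\gamma S(\varepsilon,h).$$

This proves the theorem. ∎

Theorems 1 and 2 together solve Problem 1 up to a factor $\varepsilon^{o(1)}$, uniformly in $h$.

## VI. Illustrative examples

For comparison, consider the continuous-time version of the construction in [4]. Its states are the points of the lattice $(2\eta_x/\sqrt n)\mathbb Z^n$ in a region containing $\Omega$. Its cells are balls about these points, with a common radius in $[\eta_x,\varepsilon]$. The successors of $\tilde x$ include all lattice points within $2\eta_x$ of $\phi(\tilde x,u,t)$.

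**Proposition 1.** Under Assumption 1, if this model is $(\varepsilon,h)$-complete, then $\eta_x\le C\varepsilon\bar h$. It therefore has at least $c(\varepsilon\bar h)^{-n}$ states.

*Proof.* Given a point and a unit vector $\nu$, round each coordinate to the lattice in the direction of $\nu_i$, moving strictly in one coordinate with $\nu_i\ne0$. The displacement $e$ satisfies $|e|<2\eta_x$ and $\nu\cdot e>0$. By compactness modulo the lattice and by scaling, we can always achieve $|e|\le2\eta_x$ and $\nu\cdot e\ge c\eta_x$.

Since $\eta_x\le\varepsilon$, we may suppose that $\bar h$ is small. Take a witness that alternates between two inputs and has at least $c/\bar h$ corners, with the specification of Section V-A. Follow a winning strategy through the cell centers. After each hold, jump to a successor for which the first component of $\omega(e)$ is at least $c\eta_x$.

Let $M$ be the number of jumps. Every window meets a jump, so $M\ge c/\bar h$. The total hold time is at most $C(1+M\eta_x)$, because $\dot s\ge1/2$ and each jump changes $s$ by $O(\eta_x)$. By (4), the first component of the offset increases in total by at least

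$$cM\eta_x-C\varepsilon(1+M\eta_x).$$

The offset remains $O(\varepsilon)$, so $M\eta_x\le C\varepsilon$. ∎

The table lists the optimal exponent $D(\mu)$, with the lattice exponent $n(1+\mu)$ in parentheses.

| Plant | Weights | $h=\sqrt\varepsilon$ | $h\le\varepsilon$ |
|---|---|---|---|
| Dubins car | $1,1,2$ | 3.5 (4.5) | 4 (6) |
| Chain of four integrators, with clock | $1,1,2,3,4$ | 5.84 (7.5) | 6.34 (10) |
| Point mass in $\mathbb R^3$, with clock | $1,1,1,1,2,2,2$ | 8 (10.5) | 8.67 (14) |
| Chain of nine integrators, with clock | $1,1,2,\dots,9$ | 11.25 (15) | 11.75 (20) |

For a chain of integrators with a clock, $D(1)=n+\frac12\log n+O(1)$. For every plant satisfying Assumption 1,

$$D(1)\le n+1+\frac{n-m-2}{3}\le\frac{4n}{3}.$$

Moreover, at most $2(m+1)^k$ weights are at most $k$. Taking $k=\lfloor\frac12\log_{m+1}n\rfloor$ gives $D(1)=n+O(n/\log n)$ for fixed $m$.

## VII. Conclusions and future work

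For control-affine plants satisfying Assumption 1, with a fixed horizon and input margin, we determined the exponent of the least number of states of a complete self-triggered symbolic model of precision $\varepsilon$. It depends only on the Lie bracket weights and on the inter-communication time, and it is smaller than the lattice exponent whenever $\mu>0$.

The results are asymptotic, and we have not optimized the constants or the logarithmic factors. The least number of transitions remains open, as do the exponents without an input margin, under disturbances, and at points where the bracket ranks change.
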